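# Learning Ising Distributions with Non-Adjacent Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an Ising model on $p$ nodes whose graph has "hubs" of arbitrarily large degree. Our only assumption is that every edge has an endpoint whose couplings have bounded total magnitude, so that hubs are not adjacent to one another. Couplings may have either sign, and we impose no incoherence, minimum weight, correlation decay or identifiability condition. The graph cannot always be recovered in this generality, but we show that the distribution can. A polynomial-time algorithm returns an Ising model within expected total variation distance $\epsilon$ from $O(p^2\epsilon^{-2}\log^4(p/\epsilon))$ samples. Under the SXDH assumption from cryptography, and for each fixed small $\epsilon$, this is optimal up to logarithmic factors among polynomial-time algorithms that output an unnormalized density. The lower bound holds even when every edge has an endpoint of degree at most two, where $O(p\,\epsilon^{-2}\log p)$ samples suffice given unlimited time.

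## 1. Introduction

An Ising model describes a distribution on $p$ binary variables through a weighted graph. Efficient methods for learning it from samples mostly regress each variable on the others. Ravikumar et al. (2010) analyzed $\ell_1$-regularized logistic regression under incoherence conditions. Later work removed incoherence (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017; Wu et al., 2019), but its sample bounds are at least exponential in the maximum *width*, the largest total coupling at a node. A single hub can make these bounds exponential in $p$.

Several results go further. Gaitonde & Mossel (2024) and Chandrasekaran & Klivans (2025) treat spin glasses, whose widths are large but whose local fields are typically small. Daskalakis et al. (2025) learn in total variation under bounded width, or under bounded operator norm with a log-Sobolev inequality. Neither line of work covers a strongly coupled hub, whose local field grows with its degree. Trees can be learned whatever their degrees (Daskalakis & Pan, 2021), but those methods rely on the absence of cycles.

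Tandon & Ravikumar (2014) proposed to detect the nodes whose regressions cannot be trusted, and to discard those regressions. They introduced the *critical degree*, the least $d$ such that every edge has an endpoint of degree at most $d$. They showed that it can replace the maximum degree in graph recovery, given incoherence, a minimum edge weight, and an assumption on the selection probabilities of the $\ell_1$-estimator.

Is a small critical degree enough, on its own, to learn a model efficiently? To see the difficulty, join two hubs $a,b$ to each of $p-2$ spokes with coupling $\beta$. The hubs agree except with probability $e^{-\Omega(p)}$. If one spoke moves all its weight to $a$, the distribution changes by $e^{-\Omega(p)}$, so the graph cannot be recovered. If *every* spoke does so, each spoke regression fits the data exactly as well as before. Yet $b$ is now isolated, and the model is at total variation distance about $1/2$ from the truth. Accurate regressions can thus combine into a model that puts its mass where no data were seen.

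In this paper, we answer the question positively. We estimate the energy of each configuration from the non-hub regressions, and subtract a penalty that reflects how poorly the data determine that energy. The penalty is quadratic, so the result is again an Ising model. It is too small to cover the worst-case error. It suffices on average because we arrange for the regression bias to be of third order. This gives $\widetilde O(p^2/\epsilon^2)$ samples whenever every edge has an endpoint of bounded width.

We then show that, under SXDH, sparsity does not help polynomial-time algorithms. With fewer than order $p^2/\epsilon^2$ samples, a hidden matching of weak edges between spokes looks like an edge between hubs, and such an edge can be concealed cryptographically. Related hardness results concern estimation from sufficient statistics (Montanari, 2015) and generating new samples (Risteski & Vuong, 2026). Our learner sees the full data and needs only to output an energy function.

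We borrow several ideas. Penalizing by uncertainty is the pessimism principle of offline reinforcement learning (Jin et al., 2021). Our trimming step adapts Dunagan & Vempala (2004), and our bias reduction is in the spirit of the double cross-fitting of Newey & Robins (2018). The lower bound uses disjunctive Groth–Sahai proofs (Groth & Sahai, 2008; Ràfols, 2015) and a second-moment calculation from database matching (Elimelech & Huleihel, 2023).

Overall, under SXDH, this determines the polynomial-time sample complexity at bounded critical degree and bounded couplings up to logarithmic factors. Our output may be dense, and we do not claim that it can be sampled efficiently.

## 2. Notation and Preliminaries

Let $V=[p]$ with $p\ge2$, and let $\theta$ be a symmetric matrix with zero diagonal and rows $\theta_v$. The Ising model on $\{-1,1\}^p$ is

$$P(x)\propto e^{\mathcal E_\theta(x)},\qquad \mathcal E_\theta(x)=\sum_{u<v}\theta_{uv}x_ux_v .$$

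Its edges are the pairs with $\theta_{uv}\ne0$. Any quadratic form defines such a model, since diagonal terms are constant. With $m_v=\theta_v\cdot X$, we have $\mathbb E[X_v\mid X_{V\setminus v}]=\tanh m_v$.

We write $x_S$ for $x$ with the coordinates outside $S$ set to zero, and $\|a\|_M^2=a^\top Ma$. The symbol $\widehat{\mathbb E}$ denotes an average over a batch of samples.

**Definition 1** (Critical width). *The width of $v$ is $\|\theta_v\|_1$. A model has critical width at most $\lambda$ if every edge has an endpoint of width at most $\lambda$.*

A model with critical degree $d$ and all $|\theta_{uv}|\le\beta$ has critical width at most $d\beta$, and at most $dp$ edges.

### 2.1. Estimation without a time limit

**Theorem 1** (Devroye et al., 2020). *For Ising models on an unknown graph with $p$ nodes and at most $m$ edges, there is an estimator whose expected total variation error from $n$ samples is $O(\sqrt{(m+p)\log p/n})$.*

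Thus $O(dp\,\epsilon^{-2}\log p)$ samples suffice at critical degree $d$ if computation is free.

## 3. Our Algorithm

Throughout this section $P$ has critical width at most a known constant $\lambda$. Set

$$\ell=\log(ep/\epsilon),\quad q=\lceil10\ell\rceil,\quad \gamma=(\epsilon/p)^{10},\quad K=C_0p\ell/\epsilon,\quad N=\lceil C_1K^2q\rceil .$$

We take $C_0$ large, then $C_1$ large, and then assume $\epsilon$ is below a small constant, all depending only on $\lambda$. Generic constants $c,C$ do not depend on $C_1$, while those in $O(\cdot)$ may. "With high probability" means with probability $1-O(\epsilon)$. Every step uses fresh samples. We ignore rounding errors, and count the convex program (1) as a polynomial-time step.

### 3.1. Sufficiency Test

Using $N$ samples and $\eta=6\sqrt{q/N}$, compute the $\ell_1$-estimator at every node:

$$\widehat w_v\in\arg\min_{w:\,w_v=0}\ \widehat{\mathbb E}\big[\log\cosh(w\cdot X)-X_v\,w\cdot X\big]+\eta\|w\|_1 .\tag{1}$$

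Keep the nodes $S=\{v:\|\widehat w_v\|_1\le3\lambda\}$, and let $H=V\setminus S$.

**Proposition 1** (The test is reliable). *With high probability, $S$ contains every node of width at most $\lambda$, so no edge lies inside $H$. Moreover, every $v\in S$ has width at most $9\lambda+1$ and satisfies $\mathbb E[((\widehat w_v-\theta_v)\cdot X)^2]\le C\eta$.*

Since no edge lies inside $H$, the rows in $S$ determine the energy:

$$\mathcal E_\theta(x)=\sum_{v\in S}x_v\,\theta_v\cdot y(x),\qquad y(x)=x-\tfrac12x_S .\tag{2}$$

### 3.2. Trimming Rare Hub States

Rare configurations of the hubs can dominate a regression. Algorithm 1 removes them.

**Algorithm 1** Trimming

Start with $M_0=2pI$ and $\mathcal A_0=\{-1,1\}^p$. For $j=0,1,\dots$:

1. From $\lceil C_1Kq\rceil$ samples, compute $\widehat\Gamma_j=\widehat{\mathbb E}[XX^\top\mathbf 1_{\mathcal A_j}]+\gamma I$.
2. If $\widehat\Gamma_j\succeq M_j/5$, return $\mathcal A=\mathcal A_j$.
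3. Set $M_{j+1}=\widehat\Gamma_j+M_j/4$ and $\mathcal A_{j+1}=\{x\in\mathcal A_j:\|x_H\|^2_{M_{j+1}^{-1}}\le K/30\}$.

Let $Q=P(\cdot\mid\mathcal A)$ and $\Gamma=\mathbb E_Q[XX^\top]+\gamma I$. Write $\|a\|=\|a\|_\Gamma$, with dual norm $\|y\|_*=\|y\|_{\Gamma^{-1}}$. Since $\mathcal A$ depends only on $x_H$, the conditional law of each $X_v$ with $v\in S$ is the same under $Q$ as under $P$.

**Proposition 2** (Bounded leverage). *Given the conclusions of Proposition 1, with high probability Algorithm 1 stops within $O(p\ell^2)$ rounds, $P(\mathcal A)\ge1-\epsilon$, and $\|x\|_*^2\le K$ for all $x\in\mathcal A$.*

### 3.3. Behavior of the Secant Iteration

From now on we discard samples outside $\mathcal A$, and use batches of $N$ samples from $Q$. One batch gives $M=\widehat{\mathbb E}[XX^\top]+\gamma I$. Denote the secant slope of $\tanh$ by

$$\operatorname{sl}(\alpha,\alpha')=\int_0^1\operatorname{sech}^2\big(\alpha+h(\alpha'-\alpha)\big)\,dh .$$

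For $v\in S$, start from $w_v^{-1}=w_v^0=\widehat w_v$, and write $\mu_v^t=w_v^t\cdot X$. In round $t+1$, let

$$\xi_v=\frac{X_v-\tanh\mu_v^t}{\operatorname{sl}(\mu_v^t,\mu_v^{t-1})},$$

and let $\widetilde X^v$ be $X$ with coordinate $v$ replaced by $\tanh\mu_v^{t-1}$. Using one new batch for all $v$, set

$$u_v^{t+1}=w_v^t+M^{-1}\big(\widehat{\mathbb E}[\xi_v\widetilde X^v]-\gamma w_v^t\big).\tag{3}$$

Obtain $w_v^{t+1}$ from $u_v^{t+1}$ by zeroing coordinate $v$. Run $T=q$ rounds, and let $\Delta$ be the matrix with rows $u_v^T-\theta_v$, $v\in S$.

A Newton step would leave a bias proportional to the square of the previous error. The secant step leaves a product of two consecutive errors, and the later one is nearly centered given the earlier one. This yields the following bound.

**Proposition 3** (Exponential moments of the error). *Condition on the first two steps, and suppose the conclusions of Propositions 1 and 2 hold. There is a high-probability event $G$, on which $\Gamma/2\preceq M\preceq2\Gamma$, such that for all $s\in\{-1,1\}^S$ and all $y$ with $\|y\|_*\le K$,*

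$$\mathbb E\big[\mathbf 1_G\,e^{s^\top\Delta y}\big]\le e^{z+z^2},\qquad z=\epsilon\|y\|_*/\sqrt p .\tag{4}$$

This suggests subtracting a multiple of $z^2$ from the estimated energy.

**Algorithm 2** Estimating the distribution

1. Compute $S$ from (1), and $\mathcal A$ by Algorithm 1.
2. Compute $M$, and run (3) for $T$ rounds.
3. Return the Ising model $\widehat P$ with energy

$$\widehat{\mathcal E}(x)=\sum_{v\in S}x_v\,u_v^T\cdot y(x)-\frac{20\epsilon^2}{p}\,y(x)^\top M^{-1}y(x).$$

If the samples run out, return the uniform distribution.

**Theorem 2** (Guarantee for Algorithm 2). *For every $\lambda>0$ there is a constant $C_\lambda$ with the following property. Let $P$ have critical width at most $\lambda$, and let $0<\epsilon\le1/2$. Algorithm 2, run with a suitable constant multiple of $\epsilon$, uses*

$$n\le C_\lambda\,p^2\epsilon^{-2}\log^4(p/\epsilon)$$

*samples and time polynomial in $n$, and returns an Ising model with $\mathbb E\,\mathrm{TV}(\widehat P,P)\le\epsilon$.*

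**Corollary 1.** *The same holds for models with critical degree at most $d$ and all $|\theta_{uv}|\le\beta$, with $\lambda=d\beta$. The exponent in the running time does not depend on $d$ or $\beta$.*

## 4. A Matching Lower Bound

Corollary 1 uses about $p$ times as many samples as Theorem 1. We show that this loss is necessary under a standard assumption of pairing-based cryptography.

**Assumption 1** (SXDH). *For each security parameter $\tau$ there are groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of a common prime order at least $2^\tau$, with a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings. Membership, group operations and the map are computed by circuits of size polynomial in $\tau$. The decisional Diffie–Hellman (DDH) problem is hard for polynomial-size circuits in both $\mathbb G_1$ and $\mathbb G_2$.*

### 4.1. Imitating an Edge between Hubs

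Fix $\beta>0$, $0<\kappa\le1$, and any base Ising model with two marked nodes $a,b$. For large $m$, define $\delta,\delta'$ by

$$\tanh^2\!\beta\,\tanh\delta=\tanh(\kappa/m),\qquad\tanh\delta'=\tanh\beta\tanh\delta .$$

Attach spokes $u_1,\dots,u_m$ to $a$ and $v_1,\dots,v_m$ to $b$, with coupling $\beta$. Consider three completions.

- $P_0$ also joins every $u_j$ to $b$, and every $v_j$ to $a$, with coupling $\delta'$.
- $P_\pi$, for a permutation $\pi$, instead joins $u_j$ to $v_{\pi(j)}$ with coupling $\delta$.
- $P_1\propto P_0\,e^{-\kappa x_ax_b}$ is $P_0$ with an extra coupling between $a$ and $b$.

**Proposition 4** (Hidden matching). *For every $\pi$, $\mathrm{TV}(P_\pi,P_1)=O(m^{-1/2})$. There is $c=c(\beta)>0$ such that, for uniform $\pi$ and $n\le cm^2/\kappa^2$,*

$$\mathrm{TV}\big(\mathbb E_\pi P_\pi^{\otimes n},\,P_1^{\otimes n}\big)\le0.03 .$$

### 4.2. Concealing the Edge

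**Proposition 5** (Sets of hidden size). *Suppose Assumption 1 holds, with group order $o$, and fix an integer $r\ge1$. There are two distributions of keys, called modes 0 and 1, such that each key efficiently determines a polynomial-size circuit recognizing a set $\mathcal S_r$. Except with negligible probability, $|\mathcal S_r|=o^{4r}$ in mode 0 and $|\mathcal S_r|=r\,o^{4r}$ in mode 1. Given the key and polynomially many uniform samples from $\mathcal S_r$, the modes are computationally indistinguishable.*

The hidden factor can cancel the effect of the extra coupling in $P_1$, which gives our second result.

**Theorem 3** (Quadratic lower bound). *Suppose Assumption 1 holds. For every $\beta>0$ there is $c>0$ such that the following holds for all fixed $\alpha>0$ and $0<\epsilon\le10^{-5}$. Consider the models with critical degree at most $2$, all $|\theta_{uv}|\le\beta$, and at most $p^\alpha$ nodes of degree above $2$. No polynomial-time algorithm using $n\le cp^2/\epsilon^2$ samples can, for all large $p$ and every such model $P$, output with probability $2/3$ a circuit for an energy $\widehat{\mathcal E}$ whose law $\widehat P\propto e^{\widehat{\mathcal E}}$ satisfies $\mathrm{TV}(\widehat P,P)\le\epsilon$.*

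The energy in Theorem 3 need not be quadratic. The hard models use some couplings of order $1/p$, so the theorem says nothing about classes with a constant minimum weight.

## Appendix A. Proofs for Section 3

### A.1. Nodes of bounded width

**Lemma 1.** *Let all nodes of a set $S$ have width at most $\Lambda$. Let $Q$ be $P$ conditioned on an event determined by the spins outside $S$. Put $\zeta_v=(X_v-\tanh m_v)\cosh^2m_v$ for $v\in S$. With constants depending only on $\Lambda$:*

*(a) $Q(|s\cdot\zeta|\ge t)\le2\exp(-ct^2/\|s\|_2^2)$ for all nonzero $s\in\mathbb R^S$;*

*(b) $\|a_S\|_2^2\le C\,\mathbb E_Q[(a\cdot X)^2]$ for all $a\in\mathbb R^p$.*

*Proof.* We use Theorem 1.5 of Chatterjee (2007). It states that if $(X,X')$ is exchangeable, $F$ is antisymmetric, $f(X)=\mathbb E[F(X,X')\mid X]$, and

$$\tfrac12\mathbb E\big[|(f(X)-f(X'))F(X,X')|\ \big|\ X\big]\le B,$$

then $\Pr(|f|\ge t)\le2e^{-t^2/(2B)}$.

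Obtain $X'$ by resampling a uniform $v\in S$ from its conditional law. Take $F=|S|\,s_v(X_v-X_v')\cosh^2m_v$, so that $f=s\cdot\zeta$. Changing $X_v$ changes $f$ by at most $C(|s_v|+\sum_{u\in S}|\theta_{uv}||s_u|)$. We may therefore take

$$B=C\sum_{v\in S}|s_v|\Big(|s_v|+\sum_{u\in S}|\theta_{uv}||s_u|\Big)\le C(1+\Lambda)\|s\|_2^2 .$$

This proves (a). Conditioning on $X_{V\setminus v}$ gives $\mathbb E_Q[\zeta_vX_u]=\mathbf 1\{u=v\}$. Hence $\|a_S\|_2^2=\mathbb E_Q[(a_S\cdot\zeta)(a\cdot X)]$, and (b) follows from (a) and Cauchy–Schwarz. ∎

### A.2. Proof of Proposition 1

Let $\mathcal L_v$ be the unpenalized loss in (1), and let $L$ be the set of nodes of width at most $\lambda$. By Hoeffding's inequality, with high probability $\|\nabla\mathcal L_v(\theta_v)\|_\infty\le\eta/2$ for all $v$, and all empirical second moments are accurate to within $\eta$.

Optimality and convexity give

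$$\eta\|\widehat w_v\|_1\le\eta\|\theta_v\|_1+\tfrac\eta2\big(\|\widehat w_v\|_1+\|\theta_v\|_1\big).$$

Thus $\|\widehat w_v\|_1\le3\|\theta_v\|_1$, and $L\subseteq S$.

Now take $v\in S$, and put $e=\widehat w_v-\theta_v$ and $B=\|e\|_1$. Optimality also gives $\|\nabla\mathcal L_v(\widehat w_v)\|_\infty\le\eta$, so

$$\widehat{\mathbb E}\big[(\tanh(\widehat w_v\cdot X)-\tanh m_v)\,(e\cdot X)\big]\le\tfrac32\eta B .$$

Since $|\widehat w_v\cdot X|\le3\lambda$ and $|e\cdot X|\le B$, the integrand is at least $c(e\cdot X)^2/(1+B)$. Replacing empirical by true second moments costs at most $\eta B^2$. Therefore

$$\mathbb E[(e\cdot X)^2]\le C\eta(1+B)^2 .$$

If $v\in L$, then $B\le4\lambda$. Otherwise $\theta_v$ is supported on $L$, and Lemma 1(b), applied to $L$ and $P$, gives

$$B\le3\lambda+\sqrt p\,\|e_L\|_2\le3\lambda+C\sqrt{p\eta}\,(1+B)\le3\lambda+\tfrac12(1+B)$$

for large $C_1$. In both cases $B\le6\lambda+1$, and the remaining claims follow. ∎

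### A.3. Proof of Proposition 2

We use the following form of the matrix Bernstein inequality (Tropp, 2012). If $\|Y\|_2^2\le K$ and $\mathbb E[YY^\top]\preceq I$, then $n'\ge Kq$ samples estimate $\mathbb E[YY^\top]$ to operator norm error $C\sqrt{Kq/n'}$, except with probability $2pe^{-q}$.

Let $K_0=K/30$ and $\Gamma_j=\mathbb E[XX^\top\mathbf 1_{\mathcal A_j}]+\gamma I$. These matrices decrease, and lie between $\gamma I$ and $2pI$. We show by induction that $M_j\succeq\Gamma_j$ and $P(\mathcal A_j)\ge1-\epsilon$. Both hold for $j=0$.

Given these, Lemma 1(b) and duality give $\|x_S\|_{\Gamma_j^{-1}}\le C\sqrt p\le\sqrt{K_0}/2$. Hence $\|x\|^2_{M_j^{-1}}\le4K_0$ on $\mathcal A_j$. Except with probability $2pe^{-q}$, it follows that

$$-M_j/20\preceq\widehat\Gamma_j-\Gamma_j\preceq M_j/20,\qquad\text{and so}\qquad\Gamma_j\preceq M_{j+1}\preceq\Gamma_j+M_j/3 .\tag{5}$$

A point removed in this round has $\|x_H\|^2_{\Gamma_j^{-1}}\ge K_0$, and hence $\|x\|^2_{\Gamma_j^{-1}}\ge K_0/4$. Therefore

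$$\tfrac{K_0}4P(\mathcal A_j\setminus\mathcal A_{j+1})\le\operatorname{tr}\big(I-\Gamma_j^{-1}\Gamma_{j+1}\big)\le\log\det\Gamma_j-\log\det\Gamma_{j+1}.$$

The right-hand sides sum to at most $p\log(2p/\gamma)\le11p\ell$. For large $C_0$ the total removed mass is at most $\epsilon$, which completes the induction.

For termination, divide the rounds into epochs of length $r=\lceil11\ell\rceil$. In one of the first $O(p\ell)$ epochs, $\log\det\Gamma_j$ falls by at most $\log2$, which implies $\Gamma_j\preceq2\Gamma_{j+r}$. By (5), every $M_j\preceq3pI$, and

$$M_{j+r}\preceq\tfrac32\Gamma_j+3^{-r}\cdot3pI\preceq4\Gamma_{j+r}.$$

Then $\widehat\Gamma_{j+r}\succeq M_{j+r}/5$, and the algorithm stops. Whenever it stops, (5) gives $\Gamma\succeq\Gamma_j\succeq\frac3{20}M_j$. Thus $\|x\|_*^2\le\frac{80}3K_0\le K$ on $\mathcal A$. ∎

### A.4. Proof of Proposition 3

Expectations over $X$ and $L^r$ norms refer to $Q$. Put $\sigma=C_2\sqrt{Kq/N}$, where $C_2$ is a large constant independent of $C_1$. Enlarging $C_1$ makes $\sigma\sqrt K$ an arbitrarily small constant. For small $\epsilon$ we have $\sqrt\gamma\le\sigma^3$.

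**Step 1: norm estimates.** By Proposition 2 and Lemma 1,

$$\|a\cdot X\|_{L^2}\le\|a\|,\qquad|a\cdot X|\le\sqrt K\|a\|,\qquad\|a_S\|_2\le C\|a\| .\tag{6}$$

The first two bounds therefore persist, up to constants, when one coordinate of $X$ in $S$ is replaced by any variable with values in $[-1,1]$. By Hölder's inequality, interpolation between $L^2$ and $L^\infty$, and $K^{1/q}\le C$,

$$\|(a\cdot X)g\|_{L^2}\le C\|a\|\,\|g\|_{L^q}\quad\text{for every }g .\tag{7}$$

Matrix Bernstein gives $(1-\sigma)\Gamma\preceq M\preceq(1+\sigma)\Gamma$ with high probability. Call this event $G_0$. On it,

$$\|M^{-1}y\|\le2\|y\|_*,\qquad\|(I-M^{-1}\Gamma)a\|\le2\sigma\|a\| .$$

**Step 2: the bias of one round.** Fix $v\in S$ and drop it from the notation. Let $e^t=w^t-\theta_v$, $f_t=e^t\cdot X$ and $\delta_t=\|f_t\|_{L^q}$. We will maintain the invariant

$$\|e^t\|\le c_1/\sqrt K,\tag{8}$$

where $c_1\le1$ is a small constant chosen before $C_1$. It holds for $t=-1,0$ by Proposition 1, since $Q\le2P$. It implies $|f_t|\le c_1$, so $\xi$ is bounded.

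Write $u^{t+1}-\theta_v=\nu^{t+1}+b^{t+1}$, where $\nu^{t+1}=M^{-1}(\widehat{\mathbb E}-\mathbb E)[\xi\widetilde X]$ is the noise. Let $\bar X$ be $X$ with coordinate $v$ replaced by $\tanh m$, and put

$$r=\frac{\operatorname{sl}(\mu^t,m)}{\operatorname{sl}(\mu^t,\mu^{t-1})},\qquad r_0=\frac{\operatorname{sl}(m,m)}{\operatorname{sl}(m,\mu^{t-1})}.$$

Conditioning on $X_{V\setminus v}$ gives $\mathbb E[\xi\widetilde X]=-\mathbb E[f_t\,r\widetilde X]$ and $\Gamma e^t=\mathbb E[f_t\bar X]+\gamma e^t$. Substituting into (3) gives $b^{t+1}=A^te^t+R^t$, where

$$A^ta=(I-M^{-1}\Gamma)a+M^{-1}\mathbb E\big[(a\cdot X)(\bar X-r_0\widetilde X)\big],$$

$$R^t=M^{-1}\big(\mathbb E[f_t(r_0-r)\widetilde X]-\gamma\theta_v\big).$$

The linear map $A^t$ depends on $w^{t-1}$ but not on $w^t$. It is thus determined before batch $t$ is drawn.

The ratio $r$ is a smooth function of $(m,f_t,f_{t-1})$ on a fixed compact set, and equals 1 when $f_{t-1}=0$. Hence $|r_0-1|\le C|f_{t-1}|$ and $|r-r_0|\le C|f_tf_{t-1}|$. Also, $\bar X-\widetilde X$ is supported on coordinate $v$, with size at most $|f_{t-1}|$. Duality, (6) and (7) now give

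$$\|A^ta\|\le C(\sigma+\delta_{t-1})\|a\|,\qquad\|R^t\|\le C\|f_t^2f_{t-1}\|_{L^2}+C\sigma^3 .\tag{9}$$

Using $|f_t|\le1$ and (7) once more,

$$\|b^{t+1}\|\le C(\sigma+\delta_{t-1})\|e^t\|+C\sigma^3 .\tag{10}$$

**Step 3: convergence.** Given the past, $\nu^{t+1}\cdot y$ is a centered average of i.i.d. terms satisfying

$$\big|\xi\,(M^{-1}y)\cdot\widetilde X\big|\le C\sqrt K\|y\|_*,\qquad\big\|\xi\,(M^{-1}y)\cdot\widetilde X\big\|_{L^2}\le C\|y\|_* .\tag{11}$$

Since $N\ge Kq$, Bernstein's inequality bounds its $q$-th absolute moment by $(C\|y\|_*\sqrt{q/N})^q$. Apply this to the points of $\mathcal A$, and to the $p$ vectors of a $\|\cdot\|_*$-orthonormal basis. Markov's inequality then shows that, except with probability $2e^{-q}$,

$$\|\nu^{t+1}\cdot X\|_{L^q}\le\sigma,\qquad\|\nu^{t+1}\|\le\sigma .$$

Let $G_t$ be the event that $G_0$ holds and that these bounds hold for all $v$ in rounds $1,\dots,t$.

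Let $Z$ be the map that zeroes coordinate $v$. By (6), it changes $a$ by at most $C\|a\|$ in both norms above. Since $e^{t+1}=Z(\nu^{t+1}+b^{t+1})$, inequalities (6), (8) and (10) give, on $G_{t+1}$ and for small $c_1$,

$$\|e^{t+1}\|\le C\sigma+\tfrac12\|e^t\|,\qquad\delta_{t+1}\le C\sigma+C\sqrt K\|b^{t+1}\|\le C\sigma+\tfrac12\delta_{t-1}.$$

The first inequality preserves (8), so $G_{T-1}$ has high probability. Together they show that $\|e^t\|,\delta_t\le C\sigma$ on $G_t$ for $t\ge T-3$.

On $G_{T-1}$, inequalities (9) and (10) then give $\|b^{T-1}\|\le C\sigma^2$ and $\|R^{T-1}\|\le C\sigma^3$. Restoring the index $v$, we obtain

$$\Delta_v=\nu_v^T+B_v\nu_v^{T-1}+h_v,\qquad\|h_v\|\le C\sigma^3 .\tag{12}$$

Here $B_v=A_v^{T-1}Z_v$ is determined before batch $T-1$, and has operator norm at most $C\sigma$ on $G_{T-2}$.

**Step 4: exponential moments.** Fix $s$ and $y$. Since $e^x\le1+x+x^2e^{|x|}$, every function $Y$ satisfies

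$$\log\mathbb E\exp\big((\widehat{\mathbb E}-\mathbb E)Y\big)\le\mathbb E\big[Y^2e^{|Y|/N}\big]/N .\tag{13}$$

The first term of (12) contributes $(\widehat{\mathbb E}-\mathbb E)Y$ to $s^\top\Delta y$, over batch $T$, where

$$Y=\sum_vs_v\xi_v\,(a\cdot\widetilde X^v),\qquad a=M^{-1}y .$$

Let $D=\sum_v|\xi_v-\zeta_v|$. Each summand is at most $C(|f_{T-1}|+|f_{T-2}|)$ for its row. Hence $\|D\|_{L^q}\le Cp\sigma\le\sqrt p/e$, and $Q(D>\sqrt p)\le e^{-q}$.

Define $G$ as the event that $G_{T-1}$ holds and that $D\le\sqrt p$ on every sample of batch $T$. It has high probability and does not depend on $s$ or $y$. On $G$ we may replace $Y$ by $Y'=Y\mathbf 1\{D\le\sqrt p\}$, at a cost of

$$|\mathbb EY-\mathbb EY'|\le Cp\sqrt K\,e^{-q}\|y\|_*\le z/2 .$$

By Lemma 1(a), $W=1+|s\cdot\zeta|/\sqrt p$ has sub-Gaussian tails at constant scale. Since $|Y|\le|s\cdot\xi|\,|a\cdot X|+C\|a_S\|_1$, (6) gives

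$$|Y'|\le C\sqrt p\;W\big(|a\cdot X|+\|y\|_*\big).$$

As $\|y\|_*\le K$, this implies $|Y'|/N\le W/q$. Also $\|We^{W/(2q)}\|_{L^q}\le C\sqrt q$. By (7), the right-hand side of (13) for $Y'$ is at most $Cpq\|y\|_*^2/N\le z^2/2$.

The second term of (12) contributes $\sum_v\nu_v^{T-1}\cdot y_v$, where $y_v=s_vB_v^\top y$ and $\|y_v\|_*\le C\sigma\|y\|_*$. This is $(\widehat{\mathbb E}-\mathbb E)Y''$ over batch $T-1$, for a function $Y''$ determined before that batch. By (11),

$$|Y''|\le Cp\sigma\sqrt K\|y\|_*\le N,\qquad\|Y''\|_{L^2}\le Cp\sigma\|y\|_*\le C\sqrt p\,\|y\|_* .$$

So the right-hand side of (13) is again at most $z^2/2$.

The third term contributes at most $Cp\sigma^3\|y\|_*\le z/2$. Integrating over batch $T$ on $G_{T-1}$, and then over batch $T-1$ on $G_{T-2}$, proves (4). ∎

### A.5. Proof of Theorem 2

Condition as in Proposition 3. We first bound the error at all large $y$ simultaneously. Take a $1/2$-net, of size at most $5^p$, of the sphere on which $z=\sqrt{p\ell}$. By (4) and a union bound over the net and all $s$, the probability that $G$ holds and some $s^\top\Delta y$ exceeds $5p\ell$ is at most $10^pe^{-3p\ell}\le\epsilon$. Remove this event from $G$. By the net bound and homogeneity, on $G$,

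$$s^\top\Delta y\le10z^2\quad\text{whenever }z\ge\sqrt{p\ell}.\tag{14}$$

Fix a configuration $x$. Put $y=y(x)$, $F=x_S^\top\Delta y$ and $g=\widehat{\mathcal E}(x)-\mathcal E_\theta(x)$. By (2), on $G$ we have $F-40z^2\le g\le F-10z^2$. We claim that

$$\mathbb E\big[\mathbf 1_G|e^g-1|\big]\le C\min(z,1).\tag{15}$$

If $z\ge\sqrt{p\ell}$, then $g\le0$ by (14), and the claim is immediate. Otherwise, applying (4) at $\pm y/z$ gives $\mathbb E[\mathbf 1_GF^2]\le Cz^2$. Since $(e^g-1)_+\le|F|e^g$, Cauchy–Schwarz and (4) at $2y$ give

$$\mathbb E\big[\mathbf 1_G(e^g-1)_+\big]\le Cz\,e^{z+2z^2-10z^2}\le C\min(z,1).$$

Also $(1-e^g)_+\le\min(1,|F|+40z^2)$. This proves (15).

Since $\widehat P\propto Pe^g$, we have $\mathrm{TV}(\widehat P,P)\le\mathbb E_P|e^g-1|$. Moreover $\mathbb E_Q\|X\|_*^2\le p$, and $\|X_S\|_*\le C\sqrt p$ by (6). Thus $\mathbb E_Qz\le C\epsilon$, and

$$\mathbb E_P\min(z,1)\le P(\mathcal A^c)+\mathbb E_Qz\le C\epsilon .$$

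Adding the failure probabilities gives $\mathbb E\,\mathrm{TV}(\widehat P,P)=O(\epsilon)$.

Algorithm 1 uses $O(p\ell^2Kq)$ samples. With high probability the other steps use $O(TN)$, including discarded samples. Both are $O(p^2\ell^4/\epsilon^2)$. The computation consists of $p$ convex programs and polynomially many matrix operations. Rescaling $\epsilon$ completes the proof. ∎

## Appendix B. Proofs for Section 4

The notation here is independent of Appendix A.

### B.1. Proof of Proposition 4

Summing out the interior of a path leaves a coupling whose $\tanh$ is the product of those along the path. Each added path from $a$ to $b$ therefore contributes $\kappa/m$. There are $2m$ such paths in $P_0$ and $m$ in $P_\pi$. Hence $P_\pi$ and $P_1$ have the same marginal on the base nodes.

Condition on the base nodes. Under $P_\pi$ the matched pairs are independent. Summing out the partner of $u_j$ shows that $u_j$ has field $\beta x_a+\delta'x_b$, and symmetrically for $v_j$. So the conditional law under $P_1$ is exactly the product of the conditional marginals under $P_\pi$.

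For a matched pair with correlation $\rho$ and standardized spins $\tilde u,\tilde v$, the likelihood ratio to the product law is $1+\rho\tilde u\tilde v$. Here $|\rho|\le\bar\rho:=C(\beta)\kappa/m$, because $\delta=O(\kappa/m)$ and the variances are bounded below. Thus $\chi^2(P_\pi\|P_1)\le(1+\bar\rho^2)^m-1=O(1/m)$, which proves the first claim.

For $n$ samples, conditioned on their base nodes, the likelihood ratio is

$$L_\pi=\prod_{i\le n}\prod_{j\le m}\big(1+\rho_i\tilde u_{ij}\tilde v_{i\pi(j)}\big).$$

In the expansion of $\mathbb E[L_\pi L_{\pi'}]$, only unions of whole cycles survive. Therefore

$$\mathbb E[L_\pi L_{\pi'}]=\prod_{\mathcal C}\prod_{i\le n}\big(1+\rho_i^{2|\mathcal C|}\big)\le\prod_{\mathcal C}a_{|\mathcal C|},\qquad a_j=e^{n\bar\rho^{2j}},$$

where $\mathcal C$ ranges over the cycles of $\pi^{-1}\pi'$. By the cycle index formula, the mean of the last product is the coefficient of $t^m$ in

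$$\frac1{1-t}\exp\Big(\sum_{j\ge1}(a_j-1)t^j/j\Big).$$

Since $a_j\ge1$, this is at most $\exp(\sum_j(a_j-1)/j)$. Choose $c$ so that $n\bar\rho^2\le10^{-3}$. Then $a_j-1\le2\cdot10^{-3j}$, the $\chi^2$ divergence is below $0.003$, and the total variation distance is below $0.03$. ∎

### B.2. Proof of Proposition 5

All vectors lie in $\mathbb F_o^2$, and $[x]_i$ denotes $x$ in the exponent of a fixed generator of $\mathbb G_i$. DDH implies that, given $[v]_i$ for uniform $v$, polynomially many encoded uniform multiples of $v$ are indistinguishable from encoded uniform vectors.

The key is $([w]_1,[w']_1,[u]_1,[v]_2,[z]_2)$. In mode 0 all five vectors are uniform. In mode 1, $w'=\xi w$ for a uniform scalar $\xi$. We discard an event of probability $O(1/o)$ so that $\{w,u\}$ and $\{v,z\}$ are bases, and so is $\{w,w'\}$ in mode 0.

Let $\mathcal S_r$ consist of the tuples $\big([c]_1,([z_j]_2,[f_j]_2,[f_j']_2,[g_j]_1)_{j\le r}\big)$ satisfying

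$$\sum_jz_j=z,\qquad(c-ju)z_j^\top=wf_j^\top+w'f_j'^\top+g_jv^\top\quad(1\le j\le r).\tag{16}$$

The bilinear map checks these equations entry by entry.

**Sizes.** In mode 0, the right-hand side of the matrix equation is a surjective linear function of $(f_j,f_j',g_j)$, with kernel of dimension 2. Thus $|\mathcal S_r|=o^2\,o^{2(r-1)}\,o^{2r}=o^{4r}$.

In mode 1 the kernel has dimension 3, and equation $j$ is solvable exactly when $c-ju\in\langle w\rangle$ or $z_j\in\langle v\rangle$. The first condition holds for at most one $j$, and the second fails for at least one. So there is a unique $i$ with $c-iu\in\langle w\rangle$, and $z_j\in\langle v\rangle$ for all $j\ne i$. Thus $|\mathcal S_r|=r\cdot o\cdot o^{r-1}\cdot o^{3r}=r\,o^{4r}$.

**Indistinguishability.** A uniform sample in mode 1 is generated as follows, with every unspecified quantity independent and uniform. Choose $i\le r$, and set

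$$c=iu+\rho w+\rho'w',\qquad z_j=s_jv\ \ (j\ne i),\qquad z_i=z-\sum_{j\ne i}z_j .$$

Solve equation $i$ by $(\rho z_i,\rho'z_i,0)$, and equation $j\ne i$ by $(0,0,s_j(c-ju))$. To each solution add an independent uniform element of the kernel,

$$(tv+\xi y,\ t'v-y,\ -tw-t'w'),\qquad t,t'\in\mathbb F_o,\ y\in\mathbb F_o^2 .$$

We make three changes, each applied to all samples at once.

1. Replace every $y$ by a uniform multiple of $v$. The procedure needs $v$ and $y$ only in encoded form, so DDH in $\mathbb G_2$ hides the change. The vector $y$ can now be absorbed into $t,t'$, after which the samples are generated without $\xi$.

2. Replace $w'$ by a uniform vector. DDH in $\mathbb G_1$ hides this. Now $c$ is uniform and $t,t'$ parametrize the whole kernel, so the solutions are uniform given $c$ and the $z_j$.

3. Replace each $z_j$, $j\ne i$, by a uniform vector. Knowing $w,w',u,c$, one can write $c-ju=\rho_jw+\rho_j'w'$ for every $j$, and produce uniform solutions from $[z_j]_2$ and $[v]_2$ alone. So DDH in $\mathbb G_2$ hides this change too.

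The result is a mode 0 key with uniform samples from $\mathcal S_r$. ∎

### B.3. Proof of Theorem 3

Choose $r$ so that $\kappa=\frac12\log(1+1/r)$ lies between $10^4\epsilon$ and $2\cdot10^4\epsilon$. Take two independent keys in the same mode $j\in\{0,1\}$, and put

$$\mathcal S^+=\mathcal S_{r+1},\qquad\mathcal S^-=\mathcal S_r\times\mathbb G_1^4 .$$

Then $|\mathcal S^+|/|\mathcal S^-|=e^{2j\kappa}$. We use a learner to recover $j$ from the keys and uniform samples, contradicting Proposition 5.

**The base model.** Build a NAND circuit that takes a sign and a suitably padded string, and accepts when the string lies in the corresponding set $\mathcal S^\pm$. Use one hub for each input and gate, together with a reference hub $a$. Hub $i$ represents the bit $(1+x_ax_i)/2$. Let $b$ be the hub of the sign input, so that the sign is $x_ax_b$. Let $k\ge\tau$ be the number of hubs.

For a gate with inputs $y_1,y_2$ and output $1-w$, the quantity

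$$3w+y_1y_2-2y_1w-2y_2w$$

is zero if the gate is evaluated correctly, and at least one otherwise. Let $\Phi$ be the sum of these quantities, plus one minus the circuit's output. Up to a global flip, the zeros of $\Phi$ correspond bijectively to the accepted inputs. Also

$$4\Phi=\text{const}-\sum_{i<i'}A_{ii'}x_ix_{i'}$$

with polynomially bounded integers $A_{ii'}$.

Let $J=\operatorname{artanh}(\tanh^2\beta)$ and $R=\lceil k/J\rceil$. Join hubs $i,i'$ by $R|A_{ii'}|$ paths of length two, with couplings $\beta$ and $\beta\operatorname{sign}A_{ii'}$. The hub marginal is proportional to $e^{-4RJ\Phi}$. Configurations with $\Phi>0$ have total mass $O(2^ke^{-4k})$, and this remains true after adding a bounded coupling between $a$ and $b$.

Choose $p=\mathrm{poly}(\tau)$ so that the base model has at most $\min(p^\alpha,p/3)$ nodes. Apply Section 4.1 with $m=\lfloor p/3\rfloor$, and pad with isolated nodes. Then $P_0$ and every $P_\pi$ belong to the class in the theorem.

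**Generating samples.** Up to negligible error, the odds of $x_ax_b=1$ under $P_j$ in mode $j$ are

$$e^{2j\kappa}\cdot e^{(4-2j)\kappa}=e^{4\kappa},$$

whatever the value of $j$. So we can sample from $P_j$ without knowing $j$. Draw the sign with these odds, take a uniform element of the corresponding set, evaluate the circuit, and apply a random global flip. Then draw the other spins, which are independent given the hubs.

**Running the learner.** In mode 0, the learner returns $\widehat P$ within $\epsilon$ of $P_0$ with probability at least $2/3-o(1)$.

In mode 1, it would succeed on samples from each $P_\pi$. By Proposition 4, success there implies $\mathrm{TV}(\widehat P,P_1)\le2\epsilon$ for large $p$, an event that does not involve $\pi$. Choose $c$ so that $n\le cp^2/\epsilon^2$ meets the sample bound of Proposition 4. The same event then has probability at least $2/3-0.03-o(1)$ on our samples.

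**Reading off the mode.** Suppose $\mathrm{TV}(\widehat P,P_j)\le2\epsilon$. By Markov's inequality, the set where $|\log(\widehat P/P_j)|>\kappa/4$ has $P_j$-mass at most

$$\frac{4\epsilon}{1-e^{-\kappa/4}}\le0.002 .$$

Draw fresh samples $X^+$ and $X^-$ conditioned on $x_ax_b=1$ and $x_ax_b=-1$. Each sign has probability at least $1/4$, so both samples avoid this set with probability at least $0.99$.

Let $\mathcal E_0$ be the energy of $P_0$, which we can compute from the keys. The energy of $P_j$ is $\mathcal E_0-j\kappa x_ax_b$. Normalizing constants cancel in

$$(\widehat{\mathcal E}-\mathcal E_0)(X^+)-(\widehat{\mathcal E}-\mathcal E_0)(X^-),$$

so this quantity is within $\kappa/2$ of $-2j\kappa$. We therefore recover $j$ with probability above $0.6$ in each mode, using a polynomial-size circuit. This contradicts Proposition 5. ∎
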